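# Disconnected Level Sets of the Two-Variable BMI Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**— A Characterization and Quadratic Bounds on the Number of Components —**

The strict level sets of the Bilinear Matrix Inequality (BMI) eigenvalue problem in two scalar variables are characterized. An open plane set is such a level set exactly when its components form a monotone staircase and it is bounded by a polynomial with only real zeros on every hyperbola $(x-a)(y-b)=c$ whose two branches both meet the set. For $m\times m$ matrices, the largest possible number of components is shown to lie between $\lfloor m^2/2\rfloor+1$ and $\frac78m^2+O(m)$. It equals five for $m=3$. Problems with exactly $m(m-2)/2$ global minimizers are constructed for every even $m\ge4$.

**Key Words:** BMI eigenvalue problem, level set, determinantal representation, real algebraic curve

## 1. Introduction

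The feasible set of a linear matrix inequality (LMI) is convex, whereas that of a BMI may fall into several pieces. Goh et al.¹⁾ therefore treated the BMI eigenvalue problem by branch and bound. Fujioka and Hoshijima²⁾ improved the bounds by enclosing the saddle $w=xy$ in a tetrahedron. For their demonstrative example, which has two scalar variables and $3\times3$ matrices, they observed that at most two branches are alive at any time.

No lower bound can prune a rectangle that meets the level set of the current upper bound. Their observation thus raises a question about the problem itself: *into how many pieces can such a level set break, and which collections of pieces occur?*

The closest earlier result is the theorem of Helton and Vinnikov³⁾, which characterizes plane LMI sets by the reality of zeros on lines. Its higher-dimensional counterpart is still being developed⁴⁾, but all sets in that theory are convex. Separation and representation theorems for BMIs are known when the variables are themselves matrices⁵⁾˒⁶⁾. Quadratic upper bounds on the number of components are known for pseudospectra⁷⁾. Our counting problem also resembles Orevkov's study of the deepest ovals of plane curves⁸⁾.

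In this paper, we determine all strict level sets in two scalar variables (Theorem 1). We then show that the number of components, and of isolated global minimizers, is quadratic in the matrix size in the worst case (Theorems 2 and 3). Our construction combines Bezoutians on a Riemann surface, in the spirit of Shamovich and Vinnikov⁹⁾, with a divisibility argument of Hanselka¹⁰⁾. The main new step is to make one matrix definite on several components simultaneously.

## 2. BMI Sets

### 2.1 Problem Formulation

Let
$$F(x,y):=F_{00}+xF_{10}+yF_{01}+xyF_{11}$$
where $x,y\in\mathbb R$ and the $F_{ij}$ are real symmetric $m\times m$ matrices. We call such a function *biaffine of size $m$*. The BMI eigenvalue problem asks for the minimum $\Phi(\mathcal Q_D)$ of the greatest eigenvalue $\bar\lambda\{F\}$ over a closed rectangle $\mathcal Q_D$. With $G:=\gamma I-F$, the level set $\{\bar\lambda\{F\}<\gamma\}$ is
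$$S(G):=\{(x,y)\in\mathbb R^2: G(x,y)\succ0\}.$$
We call it a *BMI set*. It is open and semialgebraic, so it has finitely many components.

**Definition (Staircase).** A nonempty open set $S\subset\mathbb R^2$ is a *staircase* if it has finitely many components $S_1,\dots,S_N$, and these can be numbered so that their projections $\mathcal I_i$, $\mathcal J_i$ on the two axes satisfy
$$\mathcal I_1<\dots<\mathcal I_N,\qquad\text{and}\qquad \mathcal J_1<\dots<\mathcal J_N\ \text{ or }\ \mathcal J_1>\dots>\mathcal J_N .$$
Here the order between intervals holds for all pairs of their points.

A *hyperbola* will always mean a real curve $(x-a)(y-b)=c$ with $c\ne0$, parametrized by $t\mapsto(a+t,\,b+c/t)$. It *straddles* $S$ if both branches, $t>0$ and $t<0$, meet $S$.

### 2.2 Real Curves

Let $P$ be an irreducible real polynomial that involves both variables and has infinitely many real zeros. The normalization of $P=0$ is a compact connected Riemann surface $X$ with a complex conjugation, whose fixed set $X(\mathbb R)$ is a union of circles. The coordinates $x,y$ give real meromorphic functions $\xi,\eta$ on $X$, of degrees $\deg_yP$ and $\deg_xP$.

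For disjoint finite sets $A,B\subset X(\mathbb R)$, an *orientation with sources $A$ and sinks $B$* is an orientation of $X(\mathbb R)\setminus(A\cup B)$ that points away from each point of $A$, and toward each point of $B$, on both sides. Its existence forces $|A|=|B|$.

The first of the next two lemmas is well known¹⁰⁾. The second adapts Hanselka's argument.

**Lemma 1.** Let $h$ be a nonconstant real meromorphic function on $X$, and let $U\subset\mathbb R$ be open. If $h^{-1}(U)$ has only finitely many nonreal points, then it has none, and $dh\neq0$ on it.

*Proof.* Near a point of ramification index $k$, the set $h^{-1}(U)$ consists of $2k$ rays. Only two of them are real if the point is real, and none otherwise. ■

**Lemma 2.** Let $o$ be an orientation with sources $A$ and sinks $B$, and let $Z\subset X$ be finite. There are a real meromorphic 1-form $\omega$ and a conjugation-invariant divisor $D$, supported outside $Z\cup A\cup B$, such that
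$$\operatorname{div}\omega=2D-A-B$$
and $\omega$ is positive on $o$ wherever it is finite and nonzero. In particular, its residues are positive on $A$ and negative on $B$.

*Proof.* Real forms with at most simple poles on $A\cup B$ are the sections of a line bundle over $X(\mathbb R)$, and $o$ determines a nowhere vanishing continuous section. Stone–Weierstrass approximation (Reference 11), Section 12.3) gives a real meromorphic form $\omega_0$ that is positive on $o$, has simple poles on $A\cup B$, and has no other real zeros or poles. Thus $\operatorname{div}\omega_0+A+B=E+\bar E$ for some divisor $E$.

Fix $z_0\in X(\mathbb R)$. Since the Jacobian of $X$ is a divisible group, $E=2E'+nz_0+\operatorname{div}h$ with $n\in\{0,1\}$. Put $h^*(z):=\overline{h(\bar z)}$. Then $\omega:=\omega_0/(hh^*)$ has the required sign and divisor, with $D=E'+\bar E'+nz_0$. Multiplying $\omega$ by the square of a suitable real function moves $D$ off any given finite set. ■

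## 3. Characterization

### 3.1 Necessary Conditions

We consider the following conditions on a nonempty open set $S\subset\mathbb R^2$.

**C1.** $S$ is a staircase.

**C2.** There is a real polynomial $P$ such that $S$ is a union of components of $\{P\ne0\}$ and, for every hyperbola straddling $S$, all zeros $t\in\mathbb C\setminus\{0\}$ of $P(a+t,b+c/t)$ are real.

**Property 1.** A nonempty BMI set $S(G)$ satisfies C1, and it satisfies C2 with $P=\det G$.

*Proof.* For a hyperbola and a vector $v\in\mathbb C^m\setminus\{0\}$, the function
$$q_v(t):=t\,v^*G(a+t,b+c/t)\,v$$
is a real polynomial of degree at most two. If the hyperbola straddles $S(G)$, then $q_v$ changes sign and so has only real zeros. This gives C2. The argument is the classical one for overdamped systems¹²⁾.

Horizontal and vertical slices of $S(G)$ are intervals. Hence different components have disjoint projections. If C1 fails, there are three points, in three different components, that are not in monotone position. The Möbius function interpolating them is not affine, so its graph is a hyperbola. Each branch is monotone. Thus two of the points, with parameters $t_1<t_2$, lie on one branch, and the third lies on the other.

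Every $q_v$ then has a zero outside $[t_1,t_2]$ and an even number of zeros inside, hence none inside. The whole arc $[t_1,t_2]$ therefore lies in $S(G)$, a contradiction. ■

### 3.2 A Matrix That Is Definite at Several Points

Let $P,X,\xi,\eta$ be as in Section 2.2. For points $e_i=(x_i,y_i)\in\mathbb R^2$, $i=1,\dots,N$, put
$$A_i:=\xi^{-1}(x_i),\qquad B_i:=\eta^{-1}(y_i),\qquad \tau_i:=(\xi-x_i)(\eta-y_i).$$

**Lemma 3.** Suppose that these fibers consist of real unramified points. Let $A_0,B_0\subset X(\mathbb R)$ be finite, and suppose that $A_0,\dots,A_N,B_0,\dots,B_N$ are pairwise disjoint. Suppose also that there are orientations $o_i$, with sources $A_i\cup A_0$ and sinks $B_i\cup B_0$, such that
$$o_j=\operatorname{sign}(\tau_i/\tau_j)\,o_i\qquad(1\le i,j\le N)\tag{1}$$
outside a finite set. Then there is a biaffine $G$ of size $|A_1|+|A_0|$ such that $G(e_i)\succ0$ for all $i$, and
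$$\det G=\text{const}\cdot P\prod_{a\in A_0}(y-\eta(a))\prod_{b\in B_0}(x-\xi(b)).\tag{2}$$
Factors containing an infinite value are omitted. If $A_0=\emptyset$, the corank of $G$ at a singular point of $P=0$ is at least the number of points of $X$ above it.

*Proof.* Translate so that $e_1=(0,0)$. Put $f:=1/\xi$, $g:=1/\eta$, $A:=A_1\cup A_0$, $B:=B_1\cup B_0$ and $m:=|A|$. The poles of $f$ and $g$ are simple and form the sets $A_1$ and $B_1$. Apply Lemma 2 to $o_1$, with $Z$ containing all $A_i,B_i$ and all points above singular points.

*Step 1: an inner product space.* Let $V$ be the space of real meromorphic functions $s$ with $\operatorname{div}s\ge-D$. By the Riemann–Roch theorem, $\dim V\ge m$. By the residue theorem,
$$\langle s,t\rangle:=\sum_A\operatorname{Res}(st\omega)=-\sum_B\operatorname{Res}(st\omega).$$
This form is positive semidefinite. Its null space $V_0$ consists of the functions vanishing on $A$, and equally of those vanishing on $B$.

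If $s\in V_0$, then $fs$ belongs to $V$ and vanishes on $B$. Thus $fV_0\subset V_0$. As $f$ is nonconstant and $V_0$ is finite-dimensional, $V_0=0$. Consequently $\dim V=m$, the form is definite, and evaluation on $A$ and evaluation on $B$ are both isomorphisms onto $\mathbb R^m$.

*Step 2: the matrix.* Define self-adjoint operators $K,M$ on $V$ by requiring $Ks=gs$ on $A$ and $Ms=fs$ on $B$. Put
$$Hs:=f\cdot Ks+g\cdot Ms-fgs .$$
The poles on $A$ and on $B$ cancel, so $Hs\in V$. Moving the residues of the first term from $A$ to $B$, we obtain
$$\langle Hs,t\rangle=\langle (MK+KM)s,t\rangle-\sum_A\operatorname{Res}(fgst\omega).$$
Hence $H$ is self-adjoint. In an orthonormal basis,
$$G(x,y):=I-xM-yK+xyH$$
is real symmetric, and $G(e_1)=I$.

*Step 3: the determinant.* By the definition of $H$, evaluation at a point $z$ annihilates the range of $G(\xi(z),\eta(z))$ whenever all terms are finite. Hence $P$ divides $\det G$.

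For $a\in A_0$ and arbitrary $x,y$, the same definition gives
$$(G(x,y)s)(a)=(1-yg(a))\,(s-xMs)(a).$$
Writing $G$ in the coordinates given by evaluation on $A$, we see that $\det G$ is $\prod_{A_0}(1-yg(a))$ times a polynomial of $y$-degree at most $|A_1|=\deg_yP$. So $\det G/P$ is this product times a polynomial in $x$ alone. By symmetry, it is also $\prod_{B_0}(1-xf(b))$ times a polynomial in $y$ alone. This proves (2).

If $A_0=\emptyset$, every fiber of $\xi$ is linearly equivalent to $A$. By Step 1, restriction of $V\otimes\mathbb C$ to that fiber, taken as a divisor, is then bijective. Evaluations at the points above a singular point are therefore independent, which proves the statement on the corank.

*Step 4: definiteness at $e_i$, $i>1$.* Put $\alpha:=1-x_if$, $\beta:=1-y_ig$ and $\omega_i:=\omega/(\alpha\beta)=\omega\tau_1/\tau_i$. By (1), the form $\omega_i$ has positive residues at its simple poles $A_i\cup A_0$. Thus
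$$\Gamma(s,t):=\sum_{A_i\cup A_0}\operatorname{Res}(st\omega_i)$$
is positive semidefinite on $V$. Expanding $Hs$ gives
$$(G(e_i)s)\,t\,\omega_i=\frac{s-y_iKs}{\beta}\,t\omega+\frac{x_i(fs-Ms)}{\alpha}\,t\omega .$$
The first term on the right is regular on $A_i$, and on $A_0$ it has the residues of $st\omega$. The second has poles only in $A_i\cup A_0\cup A_1$, and on $A_1$ it has the residues of $-st\omega$. The residue theorem now yields
$$\Gamma(G(e_i)s,t)=\sum_{A_0}\operatorname{Res}(st\omega)+\sum_{A_1}\operatorname{Res}(st\omega)=\langle s,t\rangle .$$
Taking $s=t$ to be an eigenvector, we conclude that every eigenvalue of $G(e_i)$ is positive. ■

### 3.3 Sufficiency

The two necessary conditions are exactly what is needed to produce the orientations in Lemma 3.

**Theorem 1.** A nonempty open set $S\subset\mathbb R^2$ is a BMI set if and only if it satisfies C1 and C2. If it has $N$ components, the size can be taken to be at most $N(\deg_xP+\deg_yP+2)$.

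*Proof.* Necessity is Property 1. For sufficiency, we may assume that the staircase is increasing, by reflecting $y$. Put $\mathcal I:=\bigcup\mathcal I_i$ and $\mathcal J:=\bigcup\mathcal J_i$.

A hyperbola centered at a point of $S$ straddles $S$ when $c$ is small. Letting $c\to0$, Hurwitz's theorem shows that $P$ has only real zeros on each horizontal or vertical line meeting $S$.

For each irreducible factor of $P$, we will construct a block that is positive definite on $S$ and whose determinant is divisible by that factor.

*Step 1: factors in one variable.* For $c\notin\mathcal I$, put $\ell_c:=(x-c)(y-\sup\mathcal J_i)$ if $c$ lies between $\mathcal I_i$ and $\mathcal I_{i+1}$, and $\ell_c:=\pm(x-c)$ otherwise. With the appropriate sign, $\ell_c>0$ on $S$. An irreducible factor in $x$ alone is a multiple of $x-c$ with $c\notin\mathcal I$, so $\ell_c$ is a block for it. Factors in $y$ alone are handled likewise.

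*Step 2: marked points.* Any other factor has infinitely many real zeros. Denote it again by $P$ until the end of Step 4. Lemma 1 applies to $\xi$ over $\mathcal I$ and to $\eta$ over $\mathcal J$. Choose $e_i\in S_i$ with $P(x_i,y_j)\ne0$ for all $i,j$. The fibers $A_i,B_i$ are then real, unramified and pairwise disjoint. We call their points *marked*.

Put
$$h_{ij}:=\frac{(\xi-x_i)(\eta-y_j)}{(\xi-x_j)(\eta-y_i)} .$$
This function has divisor $A_i+B_j-A_j-B_i$ and the sign of $\tau_i/\tau_j$. Moreover, $h_{ij}h_{jk}=h_{ik}$.

For $i\neq j$ and $\kappa<0$, the equation $h_{ij}=\kappa$ defines a hyperbola through $e_i$ and $e_j$ whose vertical asymptote lies between $x_i$ and $x_j$. This hyperbola straddles $S$. By C2 and Lemma 1, $h_{ij}$ has no critical point at which it is negative.

The marked points cut $X(\mathbb R)$ into open arcs and unmarked circles. Call such a piece *mixed* if some $h_{ij}$ is negative on it, and *plain* otherwise. A circle is plain, because a function on a circle has a critical point.

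*Step 3: mixed arcs.* We claim that wherever $h_{ij}<0$ and $h_{kj}<0$, the functions $|h_{ij}|$ and $|h_{kj}|$ increase in the same direction.

Let $i\ne k$, and let $\gamma$ be a maximal arc on which both functions are negative. Both are strictly monotone on $\gamma$. Take an increasing homeomorphism $\psi$ of $\mathbb R$ with $\psi(y_l)=x_l$ for all $l$. It exists by C1. The inequality $h_{ij}<0$ says that $\xi$ and $\psi(\eta)$ separate $x_i$ from $x_j$ on the circle $\mathbb R\cup\{\infty\}$.

The points $x_i,x_j,x_k$ cut this circle into three arcs. After possibly exchanging $i$ and $k$, along $\gamma$ the value $\xi$ stays in the arc with ends $x_i,x_j$, and $\psi(\eta)$ stays in the arc with ends $x_k,x_j$. The ends of $\gamma$ therefore lie in $A_i\cup A_j\cup B_k\cup B_j$.

Suppose that the two directions of increase differ. No end lies in $A_j$, where both absolute values tend to infinity, or in $B_j$, where both tend to zero. At an end in $A_i$ we have $|h_{ij}|\to0$, and at an end in $B_k$ we have $|h_{kj}|\to\infty$. In either case $|h_{ij}|$ decreases toward that end. It cannot decrease toward both ends, so the claim holds.

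On a mixed arc, the indices fall into two nonempty classes, with $h_{ij}<0$ exactly when $i$ and $j$ are in different classes. Let $o_i$ be the direction in which $|h_{ij}|$ increases, for any $j$ in the other class. By the claim and the identity $h_{ji}=1/h_{ij}$, this is well defined and satisfies (1). It points away from an end in $A_i$ and toward an end in $B_i$.

*Step 4: plain pieces.* Here we take all $o_i$ equal. Circles are oriented arbitrarily. For arcs there are three cases.

- If one end is in $\bigcup A_i$ and the other in $\bigcup B_i$, orient the arc from the former to the latter.
- If both ends are in $\bigcup A_i$, the arc contains a point $b$ with $\xi(b)\notin\mathcal I$. Otherwise $\xi$ would stay in a single $\mathcal I_i$ and take the value $x_i$ at both ends, giving a critical point over $\mathcal I$. Put $b$ into $B_0$ and orient both halves toward $b$.
- If both ends are in $\bigcup B_i$, choose in the same way a point $a$ with $\eta(a)\notin\mathcal J$. Put $a$ into $A_0$ and orient both halves away from $a$.

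Now (1) holds on every piece. At a point of $A_j\cup B_j$ with $j\ne0,i$, both $o_j$ and the sign of $h_{ij}$ reverse, so $o_i$ does not. Hence $o_i$ has sources $A_i\cup A_0$ and sinks $B_i\cup B_0$.

Lemma 3 gives a block of size at most $\deg_yP+N\deg_xP$. By (2), its determinant has no zero in $S$. Being positive definite at each $e_i$, it is positive definite on all of $S$.

*Step 5: removing other components.* Let $G$ be the direct sum of all these blocks and of the functions $\ell_c$, where $c$ runs over the finite endpoints of the $\mathcal I_i$. (If this list is empty, take $G=1$.) Then $S\subset S(G)$. Since $\det G$ vanishes on $\partial S$, the set $S$ is both open and closed in $S(G)$.

The inequalities $\ell_c>0$ force $x\in\mathcal I$. Indeed, over the gap between $\mathcal I_i$ and $\mathcal I_{i+1}$, the functions belonging to its two endpoints have a nonpositive product. Each nonempty vertical slice of $S(G)$ is thus an interval meeting $S$, and so lies in $S$. Hence $S(G)=S$. Adding the sizes of the blocks gives the stated bound. ■

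**Corollary 1.** A nonempty open plane set with finitely many components is a BMI set if and only if every union of at most three of its components is a BMI set.

*Proof.* Conditions C1 and C2 pass to unions of components, which gives one direction.

Conversely, let $S_i\cup S_j\cup S_k=S(G_{ijk})$, with repeated indices allowed. Condition C1 can be checked on triples. Let $P_k$ be the greatest common divisor of the $\det G_{ijk}$ over all $i,j$. It vanishes at all but finitely many points of $\partial S_k$. This boundary has no isolated points, since the slices of $S_k$ are intervals, so $P_k$ vanishes on all of it. By Property 1, $\prod_kP_k$ satisfies C2. ■

## 4. Worst Case Analysis

### 4.1 Number of Components

Let $\nu(m)$ be the largest number of components of a BMI set of size $m$.

**Theorem 2.** One has
$$\lfloor m^2/2\rfloor+1\ \le\ \nu(m)\ \le\ (m-1)^2+3-\lceil m/2\rceil .$$
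In particular, $\nu(1)=2$, $\nu(2)=3$ and $\nu(3)=5$. For even $m$, one also has $\nu(m)\le\frac78m^2-\frac32m+4$.

Since $\nu$ is nondecreasing, it follows that $\nu(m)\le\frac78m^2+O(m)$ for all $m$.

*Proof of the upper bounds.* It suffices to bound the number $N$ of components of $S(G)\cap R$ for a bounded open rectangle $R$. Replace $G$ by $G-\varepsilon I$ plus a much smaller generic biaffine term. For small $\varepsilon$, this does not decrease $N$.

Symmetric matrices of corank at least two have codimension three. By Bertini's theorem, $\det G=0$ is therefore a nonsingular curve $C\subset\mathbb P^1\times\mathbb P^1$ of bidegree $(m,m)$, along which $G$ has corank one. By Harnack's inequality¹³⁾, $C(\mathbb R)$ consists of $n\le(m-1)^2+1$ circles.

The set $S(G)\cap R$ is a BMI set, hence a staircase $S_1,\dots,S_N$. We may assume $N\ge2$. For $1<i<N$, the closure of $S_i$ lies in $R$, so $\partial S_i$ is a union of circles of $C(\mathbb R)$. The boundary of $S_1$ also meets $C(\mathbb R)$ in $R$. Since $\det G$ changes sign across $C(\mathbb R)$, we obtain $N-1$ distinct circles on which $G$ is semidefinite.

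The absolute value of the signature of $G$ is constant on each circle. On a vertical projective line through a point of $S(G)$, the pencil is diagonalizable by congruence. Its singular members have, up to sign, the signatures $m-1,m-3,\dots,1-m$. At least $\lceil m/2\rceil-1$ further circles are thus needed. Hence $N+\lceil m/2\rceil-2\le n$, which is the first bound.

Now let $m=2k$. The surface $W:=\{\det G\ge0\}$ in the real torus has at least $N-1$ components, $n$ boundary circles, and total genus at most one. So $\chi(W)\ge2N-4-n$.

The double cover $Y:\ w^2=\det G$ has Euler number $6+2(m-1)^2$, irregularity zero and geometric genus $(k-1)^2$. Thus $h^{1,1}(Y)=6k^2-4k+4$. The Comessatti inequality¹³⁾ states that $\chi(Y(\mathbb R))\le h^{1,1}(Y)$. As $\chi(Y(\mathbb R))=2\chi(W)$, we obtain $2N\le7k^2-6k+8$. ■

For the lower bound we use the classical method of oscillating curves. Put
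$$x=\cot\theta,\qquad y=\cot\phi,\qquad u=\phi-\theta,\qquad v=\phi+\theta .$$
The real torus is $(\mathbb R/\pi\mathbb Z)^2$, and the plane is $0<\theta,\phi<\pi$. A form of degree $k$ in $\cos u,\sin u,\cos v,\sin v$ defines a curve of bidegree $(k,k)$.

By a *loop* we mean the graph $u=u(v)$ of a smooth $2\pi$-periodic function with $|u'|<1$. Along a loop, $\phi$ increases with $\theta$, and each horizontal or vertical circle is crossed exactly once. Put
$$p:=\sin ku-\tfrac12\sin kv,\qquad \rho:=\pi/(6k).$$
The zero set of $p$ consists of $k$ disjoint loops. One of them, $L$, lies in $|u|\le\rho$ and crosses each curve $u=c$ with $|c|<\rho$ transversally $2k$ times. The others lie in $5\rho\le u\le\pi-5\rho$.

*Proof of the lower bound.* For $m=1$, take $xy>1$. For $m\ge2$, let $k=\lfloor m/2\rfloor$ and $l=m-k$. Choose distinct $c_1=0,c_2,\dots,c_l\in(-\rho,\rho)$, and put
$$\tilde p:=p\,\sin^{l-k}(3\rho-u)-\delta\prod_{j=1}^l\sin(u-c_j)$$
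with $\delta>0$ small. The zero set of $\tilde p$ consists of $l$ loops. One of them crosses $L$ transversally at $N:=2kl=\lfloor m^2/2\rfloor$ points, including $\theta=\phi=0$. The functions $p$ and $\tilde p$ have no other common real zeros.

These two loops bound $N$ lenses on which $p\tilde p<0$. Each lens lies in the open rectangle spanned by its two corners. Hence the lenses lie in the plane and form an increasing staircase.

For small $\varepsilon>0$, the real curve $p\tilde p+\varepsilon\cos^mu=0$ is nonsingular. It consists of one oval $O_i$ in each lens, and of $m-2$ loops in $2\rho<u<\pi-2\rho$. A further small perturbation preserves this description and makes the complex curve nonsingular, hence irreducible. Call it $P=0$.

Choose a generic point $e_i$ inside each $O_i$, with angles $\theta_i,\phi_i$. The fibers $A_i$ and $B_i$ each have at least two points on $O_i$ and one on every loop. This accounts for all $m$ points of each fiber. We define the orientations as follows.

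- On $O_i$, the points of $A_i$ and $B_i$ alternate, which determines $o_i$. Define the other $o_j$ by (1). They have no reversals on $O_i$.
- On a loop, let $o_i$ be the direction of increasing $\theta$ multiplied by the sign of $\sigma_i:=\sin(\theta-\theta_i)\sin(\phi-\phi_i)$. Since $\sigma_i/\sigma_j$ has the sign of $\tau_i/\tau_j$, (1) holds. At $\theta=\theta_i$ we have $0<\phi-\phi_i<\pi$, so this point is a source. The only other reversal, at $B_i$, is then a sink.

Lemma 3, with $A_0=B_0=\emptyset$, gives $G$ of size $m$ such that the interiors of all $N$ ovals are components of $S(G)$.

Finally, let $(a,b)$ lie inside the lower left oval, and consider the biaffine function
$$xy\,G(a+1/x,\ b+1/y).$$
Its BMI set has $N-1\ge1$ bounded components coming from the other ovals. It also contains $(T,T)$ and $(-T,-T)$ for large $T$. By C1, these two points lie in two further components. ■

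**Remark 1.** Diagonal BMIs have at most $3m+2$ components. After a generic diagonal perturbation as above, each of $S_2,\dots,S_{N-1}$ has at least two corners. Each corner is a point where the saddle $w=xy$ meets an edge of a polyhedron with at most $m$ facets. There are at most $3m$ edges, and each meets the saddle at most twice. The quadratic growth thus requires noncommuting coefficients.

### 4.2 Number of Global Minimizers

Quadratically many pieces can persist down to the optimal level.

**Theorem 3.** For every even $m\ge4$, there are a biaffine $F$ of size $m$ and a rectangle $\mathcal Q_D$ on which $\bar\lambda\{F\}$ has exactly $m(m-2)/2$ global minimizers.

*Proof.* Let $m=2k$, and keep $p,\rho,L$ as above. Choose distinct $c_1,\dots,c_{k-1}\in(-\rho,0)$, and put
$$q:=\prod_j\sin(u-c_j),\qquad r:=\sin(u+a)\,\{\sin(u-a)+b\cos(v-3\rho)\}.$$
Take $a$ slightly larger than $\rho$, and then $b$ slightly larger than $\sin(a-\rho)$. On $L$, the factor in braces has a unique and nondegenerate global maximum at $v=3\rho$. So $r\ge0$ on $L$ only along a short arc, whose ends are simple zeros. On the other loops of $p$, we have $r>0$.

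For small $\delta>0$, the real zero set of $P:=p^2-\delta q^2r$ therefore consists of:

- $m-2$ nonsingular loops;
- one nonsingular oval $O$ near the short arc;
- the $2k(k-1)$ points $p=q=0$, which are nodes with two conjugate branches.

Choose $e_1$ inside $O$. The horizontal and vertical circles through $e_1$ each meet the curve in $m$ distinct real points. Hence $P$ is squarefree, and each irreducible factor has a real arc. No factor depends on one variable alone, since the real zero set contains no horizontal or vertical line. The two fibers alternate on $O$ and on every loop. Applying Lemma 3 to each factor, with $N=1$ and $A_0=B_0=\emptyset$, gives $G$ of size $m$ with $G(e_1)\succ0$ and $\det G=\text{const}\cdot P$.

At a node, the corank of $G$ is at least two by Lemma 3. It is exactly two, since $\det G$ vanishes there to second order. The linear part of the $2\times2$ Schur complement thus has a definite determinant. That determinant is negative definite, because a plane of symmetric $2\times2$ matrices contains a nonzero traceless matrix. So near the node, one of the two small eigenvalues is negative.

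On the other hand, $G$ has exactly one negative eigenvalue just outside $O$. The same holds around each node, which can be reached along $L$, with small detours, without crossing $P=0$. The nonzero eigenvalues at the node are therefore positive, and $G\succeq0$ there.

The vertical circle through $e_1$ meets every loop and every component of $\{P\neq0\}$ in the torus. On this circle $G$ is a definite pencil, and it is indefinite outside the closed segment cut out by $O$. The inertia, up to sign, is constant on each loop and each component. Hence, outside the closed disc bounded by $O$, the matrix $G$ is indefinite except at the nodes.

All nodes have $v>6\rho$, so their bounding rectangle $\mathcal Q_D$ misses that disc. For $F:=-G$ we conclude that $\Phi(\mathcal Q_D)=0$, attained exactly at the nodes. ■

**Remark 2.** A finite set of global minimizers obeys the upper bounds of Theorem 2, as one sees by slightly raising the level and enlarging the rectangle. The order $m^2$ in Theorem 3 is therefore optimal. In the branch and bound algorithm¹⁾˒²⁾, no valid bounds can ever prune a rectangle containing one of these points.

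## 5. Examples

### 5.1 Lines Do Not Suffice

Let $S$ be the union of the triangle $\{x>-1,\ y>-1,\ x+y<0\}$ and the square $(2,3)^2$. It is a staircase of two LMI sets. Its boundary polynomial is a product of linear factors, so it has only real zeros on every line meeting $S$.

Nevertheless, $S$ is not a BMI set. Any $P$ in C2 must contain the factor $x+y$. The hyperbola $(x-1)(y-1)=9/4$ straddles $S$, at $(-\frac12,-\frac12)$ and $(\frac52,\frac52)$. On it, $x+y$ vanishes at the nonreal roots of $t^2+2t+9/4$.

### 5.2 Five Components with $m=3$

Put $d:=12+3xy+2(x-y)$ and
$$G:=\begin{bmatrix}d&g_1&g_2\\ g_1&d&g_3\\ g_2&g_3&d\end{bmatrix},\qquad
\begin{aligned}g_1&:=12+3xy-18(x-y),\\ g_2&:=3xy-12+6(x+y),\\ g_3&:=3xy-12-6(x+y).\end{aligned}$$
The minors $\mu_i:=d^2-g_i^2$ satisfy $\mu_1=5(\mu_2+\mu_3)$ identically.

If $G\succeq0$, it is the Gram matrix of three vectors of equal length. The triangle inequality for the sines of their angles gives $\mu_1\le2(\mu_2+\mu_3)$, so all $\mu_i$ vanish. On the torus, $G$ is consequently semidefinite only at the four points where it has rank one:
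$$(-1,-4),\qquad(0,0),\qquad(4,1),\qquad(\infty,\infty).$$

For small $\varepsilon>0$, the BMI set of $G+\varepsilon(1+xy)I$ is confined to small neighborhoods of these points. It contains the three finite points, and $\pm(T,T)$ for large $T$. By C1 these lie in five different components, which is the maximum allowed by Theorem 2.

## 6. Conclusions

For two scalar variables, the strict level sets of the BMI eigenvalue problem are exactly the staircases that pass a real-zero test on straddling hyperbolas. Whether a set qualifies can be checked three components at a time. In the worst case, the number of components and the number of isolated global minimizers are both of order $m^2$, while the number of components is only linear for diagonal data.

We have not determined $\nu(m)$ for $m\ge4$. Theorem 2 gives $\nu(4)\in\{9,10\}$, and it places the limit points of $\nu(m)/m^2$ between $1/2$ and $7/8$. Our construction relies on the theory of curves, and it gives no characterization for more than two variables.

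## References

1) K. C. Goh, M. G. Safonov and G. P. Papavassilopoulos: "A Global Optimization Approach for the BMI Problem," in Proc. of the 33rd Conf. Decision Control, 2009–2014 (1994).

2) H. Fujioka and K. Hoshijima: "Bounds for the BMI Eigenvalue Problem — A Good Lower Bound and A Cheap Upper Bound," *Trans. SICE* (1997).

3) J. W. Helton and V. Vinnikov: "Linear Matrix Inequality Representation of Sets," *Comm. Pure Appl. Math.*, vol. 60, 654–674 (2007).

4) M. Kummer and T. Netzer: "The Generalized Lax Conjecture for Strictly Hyperbolic Polynomials," arXiv:2609.24542 (2026).

5) M. Jury, I. Klep, M. E. Mancuso, S. McCullough and J. E. Pascoe: "Noncommutative Partial Convexity via Γ-Convexity," arXiv:1908.05949 (2019).

6) S. Balasubramanian, N. Hotwani and S. McCullough: "Bilinear Matrix Inequalities and Polynomials in Several Freely Noncommuting Variables," arXiv:2209.14580 (2022).

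7) J. V. Burke, A. S. Lewis and M. L. Overton: "Pseudospectral Components and the Distance to Uncontrollability," *SIAM J. Matrix Anal. Appl.*, vol. 26, no. 2, 350–361 (2004).

8) S. Yu. Orevkov: "Some Examples of Real Algebraic and Real Pseudoholomorphic Curves," in *Perspectives in Analysis, Geometry, and Topology*, Birkhäuser (2012).

9) E. Shamovich and V. Vinnikov: "Livsic-Type Determinantal Representations and Hyperbolicity," arXiv:1410.2826 (2014).

10) C. Hanselka: "Characteristic Polynomials of Symmetric Matrices over the Univariate Polynomial Ring," arXiv:1610.06634 (2016).

11) J. Bochnak, M. Coste and M.-F. Roy: *Real Algebraic Geometry*, Springer (1998).

12) R. J. Duffin: "A Minimax Theory for Overdamped Networks," *J. Rational Mech. Anal.*, vol. 4, 221–233 (1955).

13) A. Degtyarev and V. Kharlamov: "Topological Properties of Real Algebraic Varieties: du côté de chez Rokhlin," *Russian Math. Surveys*, vol. 55, 735–814 (2000).
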